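# Matching Any Recurrent Model with a Quantized Linear Cache: Near-Optimal Memory for Known Attention Patterns and Independent Values

Claude

*Autonomous unpublished manuscript*

## Abstract

KV-cache quantization saves memory by rounding individual entries, while linear attention saves memory by summing many entries. We ask whether a mechanism that combines the two can be as compact as an arbitrary recurrent model. We study this question when the causal attention matrix is known in advance and the values are independent, standardized and subgaussian. Only state that depends on the values is counted. Our mechanism is a cache of integers in which each new entry is a rounded linear combination of existing entries and the current value. We prove that any recurrent model, however nonlinear, can be replaced by such a cache. The root normalized error grows by at most $\varepsilon$, and the expected time-averaged memory grows by a factor of $O(\varepsilon^{-4}\log(2/\varepsilon))$. This factor is independent of the attention matrix, the context length and all dimensions. A random choice among finitely many caches gives the same guarantee at every step, up to one additional bit. The proof characterizes the optimal memory, up to these losses, by a convex program. For randomly ordered contexts whose tokens receive comparable attention, we also determine the leading constant: when $n\gg k$, a head of effective rank $k$ costs about $\frac k2\log_2\frac nk$ bits per value channel.

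## 1 Introduction

Full attention stores every past key and value. KV-cache quantization keeps these entries separate and shortens each of them (Liu et al., 2024). Linear attention merges them into a fixed number of real-valued slots (Katharopoulos et al., 2020). Xiao et al. (2026b) connect the two through the soft addresses of RAM-Net (Xiao et al., 2026a), and use the connection to migrate pretrained Transformers. Their theorem is a local approximation of the attention kernel. It leaves open how much memory a migrated head needs, and whether a different recurrent architecture could use far less.

Slot counts cannot settle this question, because a slot must itself be stored with finite precision. Rounding errors accumulate as the state is updated, and the generic remedy spends order $\log n$ bits per slot on a context of length $n$. Some attention patterns require this precision and others do not. A nonlinear model might also store its history in a form unrelated to slots. We therefore measure memory in bits and compare against every recurrent model.

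Our main result is that rounding and linear aggregation together suffice. Suppose the attention matrix is known and the values are independent, standardized and subgaussian. For any fixed additive tolerance in the normalized error, a *quantized linear cache* matches every recurrent model within a constant factor in memory (Theorem 1). No structure is assumed on the attention matrix.

The proof is a migration procedure. We first extract a feasible point of a convex program from the given model (Sec. 3). We then turn any feasible point into an intermediate attention matrix with nested low-rank blocks, and quantize it by passing rounding errors from older blocks to younger ones (Sec. 4). For randomly ordered contexts with balanced attention, we also obtain the sharp leading constant (Sec. 5). The resulting formula interpolates between a constant number of bits per token and a logarithmic number of bits per slot.

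## 2 Background

Once the keys and queries are fixed, an attention head is a causal linear map of its values:

$$o_t=\sum_{s\le t}A_{ts}v_s,\qquad t=1,\dots,n. \tag{1}$$

For softmax attention, $A_{ts}$ is the attention weight times the identity on $\mathbb R^{d_v}$. We allow arbitrary real blocks of arbitrary finite sizes, including empty ones. This covers positional encodings, gates, delta rules and multiple heads. An output may also stack the answers to many candidate queries.

Throughout, the values are independent and satisfy

$$\mathbb Ev_s=0,\qquad \mathbb Ev_sv_s^\top=I,\qquad \mathbb Ee^{\theta^\top v_s}\le e^{|\theta|^2/2}\quad\text{for all }\theta. \tag{2}$$

Standard Gaussian vectors and random sign vectors are examples.

We write $A_s$ for the $s$-th block column of $A$, and assume $\mathcal E=\|A\|_F^2>0$. The coordinate projection onto the outputs at times $t,t+1,\dots$ is $\Pi_t$. The letter $C$ denotes absolute constants.

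### 2.1 Recurrent Models: Finite-State Predictor

A **recurrent model** has a discrete state, a constant initial state, and arbitrary measurable update and readout maps:

$$S_t=f_t(S_{t-1},v_t,\omega),\qquad \hat o_t=g_t(S_t,\omega).$$

The random seed $\omega$ is independent of the values. The maps may depend on $A$ and may use unlimited computation. The normalized mean squared error (NMSE) is $\mathbb E|\hat o-o|^2/\mathcal E$.

The **memory** at step $t$ is the entropy $B_t=H(S_t\mid\omega)$, measured in nats. A state that fits in $b$ bits has $B_t\le b\ln2$. The definition includes finite-precision deep recurrent networks, test-time training layers and adaptive eviction rules.

### 2.2 Quantized Linear Caches: Rounded Linear Predictor

A **quantized linear cache** holds a list $z$ of integers, initially empty. At step $t$ it performs a fixed finite sequence of operations of two kinds:

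- **Write:** append $\operatorname{round}(\alpha^\top z+\beta^\top v_t)$.
- **Evict:** delete an entry.

It then outputs a linear function of $z$. Here $\operatorname{round}$ is unbiased stochastic rounding to an adjacent integer, with fresh randomness. All coefficients and evictions are fixed before the values arrive.

Each integer $x$ is stored with a signed Elias gamma code of at most $4+\log_2(1+x^2)$ bits. We write $b_t$ for the expected total length after step $t$.

KV-cache quantization is the case $\alpha=0$. Linear attention with a stochastically rounded state is the case in which every entry is replaced at every step.

## 3 Bridging Arbitrary Recurrent Models and Quantized Linear Caches

This section states the main theorem and reduces it to a convex program. Sec. 3.1 shows that the program bounds the memory of every recurrent model from below. Sec. 3.2 shows that quantized linear caches attain this bound up to a constant.

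**Theorem 1 (Quantized linear caches match every recurrent model).** *Let $A$ be any known causal attention matrix, and let the values satisfy (2). Suppose a recurrent model has NMSE at most $D\le1$ and memory $B_1,\dots,B_n$. For $\varepsilon\in(0,1]$, put $C_\varepsilon=C\varepsilon^{-4}\ln(2/\varepsilon)$.*

*(a) Some quantized linear cache has NMSE at most $(\sqrt D+\varepsilon)^2$ and satisfies*
$$\sum_tb_t\le 2C_\varepsilon\sum_tB_t.$$

*(b) There is a distribution on finitely many quantized linear caches, each with NMSE at most $(\sqrt D+\varepsilon)^2$, under which*
$$\mathbb Eb_t\le 2C_\varepsilon B_t+1\qquad\text{for every }t.$$

### 3.1 A Convex Lower Bound via Martingale Increments

A **plan** is a sequence of matrices $(G_s,\Sigma_s)$, where $G_s$ has the shape of $A_s$, such that

$$G_s=\Pi_sG_s,\qquad \Sigma_s=\Pi_s\Sigma_s\Pi_s\succeq G_sG_s^\top.$$

The matrix $\Sigma_s$ represents the covariance of the change that token $s$ causes in the predicted outputs. The matrix $G_s$ represents the part of this change that is linear in $v_s$. For a set of times $I$, let $\Sigma_I=\sum_{s\in I}\Sigma_s$, and let $G_I$ concatenate the blocks $G_s$ with $s\in I$.

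The **error** of a plan and its **load** $\Psi_t$ at time $t$ are

$$\operatorname{err}=\mathcal E-2\langle A,G\rangle+\sum_s\operatorname{tr}\Sigma_s,\qquad \Psi_t=\sum_{s\le t}\ell_{s,t},$$

$$\ell_{s,t}=\sup_{X=\Pi_tX}\big\{2\operatorname{tr}X^\top G_s-\operatorname{tr}X^\top\Sigma_{[s,t]}X\big\}. \tag{3}$$

The error is affine in the plan, and each load is convex. Minimizing the peak load at a given error is therefore a convex program.

When $G=A$ and $\Sigma_s=A_sA_s^\top$, the quantity $\ell_{s,t}$ is the leverage of token $s$ among tokens $s,\dots,t$, measured on the remaining outputs. Recalling $t$ separate scalars has load $t$. Keeping their sum has load $1+\frac12+\dots+\frac1t$.

**Theorem 2 (From a model to a plan).** *Under (2), a recurrent model with NMSE at most $D$ yields a plan with $\operatorname{err}\le D\mathcal E$ and $\Psi_t\le2B_t$ for every $t$.*

*Proof sketch.* The conditional expectation of the model's outputs is a martingale, and its future coordinates are functions of the current state. We take the plan from the increments of this martingale. Given the earlier values, $S_t$ then carries at least $\ell_{s,t}/2$ nats about $v_s$, and these amounts add by the chain rule. Appendix A.1 gives the full proof.

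### 3.2 Attaining the Bound via Rounding

**Theorem 3 (From a plan to a cache).** *Assume (2), and let a plan have $\operatorname{err}\le D\mathcal E$ with $D\le1$. For $\varepsilon\in(0,1]$, some quantized linear cache has NMSE at most $(\sqrt D+\varepsilon)^2$ and $\sum_tb_t\le C_\varepsilon\sum_t\Psi_t$. Some distribution on finitely many caches with this NMSE bound satisfies $\mathbb Eb_t\le C_\varepsilon\Psi_t+1$ for every $t$.*

Theorems 2 and 3 together give Theorem 1. They also characterize the optimal memory. Let $B_{\rm opt}(D)$ be the infimum of $\max_tB_t$ over models with NMSE at most $D$. Let $\Psi_{\rm opt}(D)$ be the infimum of $\max_t\Psi_t$ over plans with error at most $D\mathcal E$. Then

$$\tfrac12\Psi_{\rm opt}(D)\le B_{\rm opt}(D),\qquad B_{\rm opt}\big((\sqrt D+\varepsilon)^2\big)\le C_\varepsilon\Psi_{\rm opt}(D)+1.$$

Sec. 4 constructs the cache, and Appendix A.5 completes the proof of Theorem 3.

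## 4 Plan-to-Cache Migration

The migration has two stages. The first selects the linear combinations of past values to keep. The second stores them with $O(\log(2/\varepsilon))$ bits each on average. Both stages use about $\log n$ time scales, and neither can afford to lose a fixed amount of accuracy at every scale.

Fix a plan with $\Psi=\sum_t\Psi_t>0$, and let $\delta\in(0,\frac12]$. Put

$$V=\sum_s\operatorname{tr}\Sigma_s,\qquad \lambda=\delta^2V/\Psi.$$

We extend time to $\mathbb Z$, with empty values and outputs outside $[1,n]$.

### 4.1 Migration to Nested Low-Rank Intermediate Attention

**A delayed dyadic tree.** At time $t$, divide the past into the windows

$$I(t,-1)=\{t\},\qquad I(t,j)=(t-2^{j+1},\,t-2^j]\quad(j\ge0).$$

For a pair $J=(t,j)$, we also write $J$ for its window and $m_J$ for the window's length. Given an integer offset $\sigma$, call $(t,j)$ a **node born at $t$** if $j=-1$ or $t\equiv\sigma\pmod{2^j}$.

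The node $(t,0)$ has the single child $(t-1,-1)$. For $j\ge1$, the children of $(t,j)$ are its two halves, $(t-2^j,j-1)$ and $(t-2^{j-1},j-1)$. A node is **alive** from its birth until just before its parent's birth. Three properties follow directly.

- **(T1)** The nodes alive at time $t$ partition $(-\infty,t]$.
- **(T2)** A node $J$ lives for at most $2m_J$ steps. At each such time $t$, it meets at most two of the windows $I(t,i)$.
- **(T3)** If $(t,j)$ is a node with $j\ge0$, then so are $(t,j-1),\dots,(t,-1)$, and these partition $(t-2^j,t]$.

For (T2), note that the tokens of a living node with $j\ge0$ have ages in $[2^j,2^{j+2})$.

**Discarded subspaces.** Let $\mathbb R^J$ be the space of value coordinates in the window $J=(t,j)$. Define a quadratic form on it by

$$x^\top\Gamma_Jx=\max_{y=\Pi_ty}\big\{2y^\top G_Jx-y^\top\Sigma_Jy-\lambda m_J|y|^2\big\}. \tag{4}$$

Proceeding from the leaves, choose for each node a maximal subspace $N_J\subseteq\mathbb R^J$ on which $\Gamma_J-\delta I$ is negative definite, subject to containing the subspaces of the children. Appendix A.3 shows that this is possible.

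Let $P_J$ be the orthogonal projection onto $N_J^\perp$, and let $r_J$ be its rank. The **intermediate attention matrix** $\hat G$ is defined by

$$(\hat Gv)_t=\sum_{J\text{ alive at }t}G_{t,J}P_Jv_J.$$

**Proposition 4.** *For some offset $\sigma$,*

$$\rho:=\sum_{\text{nodes }J}m_Jr_J\le\frac{45\Psi}{\delta^2}=\frac{45V}\lambda,\qquad \|G-\hat G\|_F^2\le92\,\delta V.$$

### 4.2 Cache Conversion with Error Feedback

Each living node stores a vector $x_J\in N_J^\perp$ on a grid. The output at time $t$ is $\sum_{J\text{ alive at }t}G_{t,J}x_J$.

**Auxiliary outputs.** We must control the size of the stored vectors as well as the output error. For each node $J$, append to $\hat G$ the auxiliary output $\sqrt{\lambda m_J}\,P_Jv_J$ at the birth time of $J$. Call the enlarged causal matrix $Z$, and let $\Pi_t$ act on the auxiliary outputs too. Since the subspaces $N_J$ are nested,

$$\Pi_tZ_J\text{ vanishes on }N_J\text{ whenever }J\text{ is alive at }t. \tag{5}$$

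**Sequential rounding.** For a node $J$ born at $t$, let $y_J$ be $P_J$ applied to the concatenation of its children's stored vectors. For the leaf $J=(t,-1)$, let $y_J=P_Jv_t$. We will store $x_J=y_J+e_J$.

On the errors $e=(e_J)$ of the nodes born at $t$, consider the positive definite form

$$Q_t(e)=|\Pi_tZe|^2+\sum_J\lambda m_J|e_J|^2,\qquad e_J\in N_J^\perp.$$

Completing squares, starting with the node whose tokens are youngest, gives

$$Q_t(e)=\sum_J(e_J-L_Je)^\top D_J(e_J-L_Je). \tag{6}$$

Here the linear term $L_Je$ involves only nodes with older tokens than $J$, and $D_J\succeq\lambda m_JI$. Write the eigenvalues of $D_J$ as $\lambda m_J\nu_{J,i}$, so that $\nu_{J,i}\ge1$.

Process these nodes from the oldest tokens to the youngest. Obtain $x_J$ by stochastically rounding $y_J+L_Je$ in an orthonormal eigenbasis of $D_J$, with step $\sqrt{\delta/\nu_{J,i}}$ in coordinate $i$. Finally, evict the children's entries.

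Every rounded quantity is linear in $v_t$ and in entries already written. The procedure is therefore a quantized linear cache.

**Proposition 5.** *With the offset of Proposition 4, this cache satisfies*

$$\mathbb E|\hat o-Gv|^2\le137\,\delta V,\qquad \sum_tb_t\le C\delta^{-2}\ln(1/\delta)\,\Psi.$$

*Proof sketch of both propositions.* Neighboring windows of equal length have comparable covariances in most directions. A log-determinant potential bounds the exceptions over all times and scales together. Outside the exceptions, the trace of $\Gamma_J$ is controlled by the load, and the rounding error of a node can be absorbed by the younger nodes born with it. Appendices A.2–A.4 give the full proofs.

## 5 A Sharp Memory Law for Randomly Ordered Contexts

We now consider a context that is read first and queried afterwards. Let $a$ be a real matrix with one row per query and columns $a_1,\dots,a_n$, normalized so that $\|a\|_F=1$. The only target is $(a\otimes I_{d_v})v$, at time $n$. Tokens arrive in a uniformly random order, which the model knows.

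Let $B^\star(D)$ be the infimum of all $B$ for which there are models, one per order, with $B_t\le B$ throughout and mean NMSE at most $D$.

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $a^\top a$. The **effective rank** $k(D)$ is the least real $k\ge0$ with $\int_0^k\mu_{\lceil x\rceil}\,dx\ge1-D$. Call $a$ **$\kappa$-balanced** if $|a_s|^2\le\kappa/n$ for every $s$. Softmax attention with logits in $[-b,b]$ is $e^{4b}$-balanced after normalization.

**Theorem 6 (Cost of a slot).** *Assume (2), and let $a$ be $\kappa$-balanced. Let $0<\varepsilon\le\min\{D,\frac13\}$ with $D+2\varepsilon<1$. Put $k_1=k(D+2\varepsilon)$ and $k_2=k(D-\varepsilon)$. Then*

$$(1-3\varepsilon)\frac{d_vk_1}2\max\Big\{1,\ \ln\frac{\varepsilon^5n}{4\kappa\lceil k_1\rceil}\Big\}\ \le\ B^\star(D)\ \le\ \frac{\lceil d_vk_2\rceil}2\ln\frac{Cn}{\varepsilon^2\lceil k_2\rceil}.$$

*In every order, the upper bound holds for the state entropy of a quantized linear cache that consists of a short buffer of rounded values and a rounded linear state.*

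The proof is in Appendix A.6.

For example, take a head with $M$ equally loaded hard addresses, in which each query returns the mean at one address. Then $\kappa=1$ and $k(D)=(1-D)M$. For fixed $D\in(0,1)$, as $n/M\to\infty$ and $d_vM\to\infty$,

$$B^\star(D)=(1-D+o(1))\,\frac{d_vM}2\ln\frac nM.$$

An encoder that sees the entire context at once needs only $O_D(d_vM)$ bits, since it rounds each mean once. The logarithm is thus the cost of recurrence, and no gating rule or nonlinear update avoids it. To leading order, an optimal use of the error allowance in this example is to discard slots and keep the remaining ones precise.

## 6 Related Work

### 6.1 Memory Bounds for Attention and Streaming Sums

Chen et al. (2026) and Liberty et al. (2026) bound the space and coreset size needed for attention in the worst case over bounded inputs. Our bounds concern each individual attention matrix, with random values and normalized error.

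Braverman, Garg and Woodruff (2020) prove that approximating a sum of random signs requires $\Omega(\log n)$ bits, and give a direct-sum version. Braverman et al. (2024) extend these bounds to several passes. Their use of conditional information underlies Theorem 2. In the one-pass setting, Theorem 2 treats every causal linear map, and Theorem 6 identifies the leading constant at each distortion.

Cuff et al. (2009) and Yang et al. (2017) study Gaussian sums in cascade and tree networks. The bounds of Yang et al. meet as the distortion tends to zero. The noiseless case of (3) is the reverse online leverage score of V. Braverman et al. (2020). We are not aware of an earlier constant-factor characterization of the memory needed for a general causal linear map under normalized squared error.

### 6.2 Quantization and Migration of Recurrent States

Bick et al. (2024) and Xiao et al. (2026b) fit recurrent students to the attention patterns of a teacher. Recent work quantizes a given recurrent state by allocating precision according to how long errors persist (Chen and He, 2026; Yao et al., 2026), or by rounding once per window (Pan et al., 2026). The upper bound in Theorem 6 uses the latter idea.

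Several ingredients of Sec. 4 have precedents. Buckets that grow with age appear in exponential histograms (Datar et al., 2002) and log-linear attention (Guo et al., 2025). Extending negative subspaces of an indefinite form is classical in Hankel-norm approximation (Ball and Helton, 1983). Sequential rounding along a triangular factorization is the method of Babai (1986), and is used for weight quantization by Frantar et al. (2023) and Chee et al. (2023). Our analysis shows that their combination loses no factor that depends on the number of time scales.

## 7 Conclusion and Limitations

For a known attention matrix and independent standardized subgaussian values, rounding and linear aggregation match any recurrent model within a constant factor in memory, at any fixed additive error tolerance. A convex program determines the required memory to the same accuracy.

The cache and its competitor both know the whole attention matrix, including its future rows. Neither is charged for keys, coefficients or workspace within a step. Our lower bounds remain valid for models that must also store keys, but the construction does not give the same guarantee when future keys are unknown. Memory is measured in expectation. The constant $C_\varepsilon$ is large, and we make no claim about running time or empirical performance. Unknown future keys and general dependent values remain open.

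## References

- L. Babai. On Lovász' lattice reduction and the nearest lattice point problem. *Combinatorica*, 1986.
- J. Ball and J. W. Helton. A Beurling–Lax theorem for the Lie group U(m,n) which contains most classical interpolation theory. *J. Operator Theory*, 1983.
- A. Bick, K. Li, E. Xing, J. Z. Kolter and A. Gu. Transformers to SSMs: Distilling quadratic knowledge to subquadratic models. NeurIPS, 2024.
- M. Braverman, S. Garg and D. Woodruff. The coin problem with applications to data streams. FOCS, 2020.
- M. Braverman, S. Garg, Q. Li, S. Wang, D. Woodruff and J. Zhang. A new information complexity measure for multi-pass streaming with applications. arXiv:2403.20283, 2024.
- V. Braverman et al. Near optimal linear algebra in the online and sliding window models. FOCS, 2020.
- J. Chee, Y. Cai, V. Kuleshov and C. De Sa. QuIP: 2-bit quantization of large language models with guarantees. NeurIPS, 2023.
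- H. Chen and J. He. Low-bit recurrent states in hybrid language models. arXiv:2609.30950, 2026.
- J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova and B. Prokhorov. Towards tight bounds for streaming attention. arXiv:2606.07205, 2026.
- P. Cuff, H.-I. Su and A. El Gamal. Cascade multiterminal source coding. ISIT, 2009.
- M. Datar, A. Gionis, P. Indyk and R. Motwani. Maintaining stream statistics over sliding windows. *SIAM J. Comput.*, 2002.
- E. Frantar, S. Ashkboos, T. Hoefler and D. Alistarh. GPTQ: Accurate post-training quantization for generative pre-trained transformers. ICLR, 2023.
- H. Guo et al. Log-linear attention. arXiv, 2025.
- A. Katharopoulos, A. Vyas, N. Pappas and F. Fleuret. Transformers are RNNs. ICML, 2020.
- E. Liberty, A. Andoni and E. Kleiner. Nearly optimal attention coresets. arXiv:2605.05602, 2026.
- Z. Liu et al. KIVI: A tuning-free asymmetric 2bit quantization for KV cache. ICML, 2024.
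- Y. Pan et al. LeapQuant: Efficient linear attention with accurate recurrent state quantization. arXiv:2609.38166, 2026.
- K. Xiao, H. Li, L. Dong and G. Xing. RAM-Net: Linear-time sequence modeling with sparsely addressable state. arXiv:2602.11958, 2026a.
- K. Xiao, L. Dong, H. Li and G. Xing. Bridging KV-cache quantization and linear attention: From theory to pretrained weight migration. arXiv, 2026b.
- Y. Yang, P. Grover and S. Kar. Rate distortion for lossy in-network linear function computation and consensus. *IEEE Trans. Inf. Theory*, 2017.
- B. Yao et al. STEPQuant: When and where errors matter in delta-rule recurrent state quantization. arXiv:2609.38169, 2026.

## A Full Proofs

### A.1 Proof of Theorem 2

Let $M_t=\mathbb E[\hat o\mid\omega,v_{\le t}]$ and $\Delta_s=M_s-M_{s-1}$. Define

$$G_s=\mathbb E\Delta_sv_s^\top,\qquad \Sigma_s=\mathbb E\Delta_s\Delta_s^\top.$$

Outputs before time $s$ are functions of $(\omega,v_{<s})$, so $\Delta_s=\Pi_s\Delta_s$. The covariance of $\Delta_s-G_sv_s$ is $\Sigma_s-G_sG_s^\top$, which is therefore positive semidefinite. Hence these matrices form a plan.

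By independence and the martingale property, $\mathbb E\hat ov_s^\top=G_s$ and $\mathbb E|\hat o|^2\ge\sum_s\operatorname{tr}\Sigma_s$. Expanding $\mathbb E|\hat o-o|^2$ gives $\operatorname{err}\le D\mathcal E$.

Fix $s\le t$ and $X=\Pi_tX$. The outputs from time $t$ onward are functions of $(S_t,\omega,v_{>t})$, so $\Pi_tM_t$ is a function of $(S_t,\omega)$. It follows that

$$\theta=X^\top(M_t-M_{s-1})$$

is a function of $(S_t,\omega,v_{<s})$. Apply the Donsker–Varadhan inequality to the conditional law of $v_s$ given these variables, using the test function $v\mapsto\theta^\top v$. By (2),

$$I(S_t;v_s\mid\omega,v_{<s})\ge\mathbb E\big[\theta^\top v_s-\tfrac12|\theta|^2\big]=\operatorname{tr}X^\top G_s-\tfrac12\operatorname{tr}X^\top\Sigma_{[s,t]}X.$$

Take the supremum over $X$ and sum over $s\le t$. The chain rule gives $\Psi_t/2\le I(S_t;v_{\le t}\mid\omega)\le B_t$. ∎

### A.2 Neighboring Windows Are Usually Comparable

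Let $K_s=\Pi_sK_s\Pi_s\succeq0$ vanish outside $[1,n]$, and let $\eta>0$. For $j\ge0$ and $m=2^j$, define the normalized covariances of the older and younger windows:

$$O_{t,j}=\frac{\Pi_tK_{(t-2m,t-m]}\Pi_t}{\eta m},\qquad Y_{t,j}=\frac{\Pi_tK_{(t-m,t]}\Pi_t}{\eta m}.$$

Let $\gamma_i>0$ be the eigenvalues of $(I+Y_{t,j})^{-1}(I+O_{t,j})$, and put

$$\Lambda_{t,j}=\sum_i\ln\frac{1+\gamma_i}{2\sqrt{\gamma_i}}.$$

Every summand is nonnegative.

**Lemma 7.** $\displaystyle\sum_{t\in\mathbb Z}\sum_{j\ge0}\Lambda_{t,j}\le\frac5{2\eta}\sum_s\operatorname{tr}K_s.$

*Proof.* Write $T=\sum_s\operatorname{tr}K_s$ and $\varphi(X)=\ln\det(I+X)$. Since $(O_{t,j}+Y_{t,j})/2=Y_{t,j+1}$,

$$\Lambda_{t,j}=\varphi(Y_{t,j+1})-\tfrac12\varphi(O_{t,j})-\tfrac12\varphi(Y_{t,j}).$$

Put $F_j=\sum_t\varphi(Y_{t,j})$. Each token lies in $m$ of these windows and $\varphi(X)\le\operatorname{tr}X$, so $0\le F_j\le T/\eta$.

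We have $O_{t,j}=\Pi_tY_{t-m,j}\Pi_t$. Fischer's determinant inequality therefore gives

$$\varphi(O_{t,j})\ge\varphi(Y_{t-m,j})-\operatorname{tr}\big[(\Pi_{t-m}-\Pi_t)Y_{t-m,j}\big].$$

Summing over $t$ yields

$$\sum_t\Lambda_{t,j}\le F_{j+1}-F_j+\frac{c_j}2,\qquad c_j=\frac1{\eta m}\sum_t\operatorname{tr}\big[(\Pi_t-\Pi_{t+m})K_{(t-m,t]}\big].$$

Consider the diagonal block of $K_s$ at output time $u\ge s$, and put $d=u-s+1$. It occurs in $c_j$ only for times $t$ with $s\le t\le u$, $t<s+m$ and $u<t+m$. There are at most $\min(m,d)$ such times, and there are none unless $m>d/2$.

The sum of $\min(1,d/m)$ over powers of two $m>d/2$ is at most $3$. Hence $\sum_jc_j\le3T/\eta$. Summing over $j$ proves the lemma. ∎

### A.3 Proof of Proposition 4

**Step 1: the total trace.** Fix a pair $J=(t,j)$ with $j\ge0$ and $m=2^j$. It need not be a node. Working in the range of $\Pi_t$, put

$$W=\Pi_t\Sigma_J\Pi_t+\lambda mI,\qquad W'=\Pi_t\Sigma_{(t-m,t]}\Pi_t,$$

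$$H=W^{-1/2}\Pi_tG_JG_J^\top\Pi_tW^{-1/2}.$$

Then $0\preceq H\preceq I$ and $\operatorname{tr}H=\operatorname{tr}\Gamma_J$. Use an orthonormal eigenbasis of $W^{-1/2}W'W^{-1/2}$, with eigenvalues $u_i$. For every $s\in J$ we have $W+W'\succeq\Pi_t\Sigma_{[s,t]}\Pi_t$. Thus

$$\sum_i\frac{H_{ii}}{1+u_i}=\operatorname{tr}G_J^\top\Pi_t(W+W')^{-1}\Pi_tG_J\le\sum_{s\in J}\ell_{s,t}.$$

Let $q_{t,j}$ be the number of eigenvalues $u_i>1/\delta$. Separating these indices gives

$$\operatorname{tr}\Gamma_J\le(1+1/\delta)\sum_{s\in J}\ell_{s,t}+q_{t,j}. \tag{7}$$

On some subspace of dimension $q_{t,j}$ we have $y^\top W'y\ge y^\top Wy/\delta$. Because $\delta\le\frac12$, every $y$ in this subspace satisfies

$$y^\top\Big(W'+\frac{\lambda m}\delta I\Big)y\ge2\,y^\top\Big(\Sigma_J+\frac{\lambda m}\delta I\Big)y.$$

Apply Lemma 7 with $K_s=\Sigma_s$ and $\eta=\lambda/\delta$. By the min–max principle, at least $q_{t,j}$ of the $\gamma_i$ are at most $\frac12$. Each contributes at least $\ln\frac3{2\sqrt2}>\frac1{17}$ to $\Lambda_{t,j}$. Hence

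$$\sum_{t,j}q_{t,j}\le43\,\delta V/\lambda=43\Psi/\delta.$$

For $j=-1$, definitions (3) and (4) give $\operatorname{tr}\Gamma_J\le\ell_{t,t}$. The windows at time $t$ partition the past, so (7) yields

$$\sum_{t}\sum_{j\ge-1}\operatorname{tr}\Gamma_{(t,j)}\le45\Psi/\delta.$$

Choose $\sigma$ uniformly modulo a power of two larger than $n$. If $2^j\ge n$, then $\Gamma_{(t,j)}=0$. Every other pair $J$ is a node with probability $1/m_J$. Some offset therefore satisfies

$$\sum_{\text{nodes }J}m_J\operatorname{tr}\Gamma_J\le45\Psi/\delta. \tag{8}$$

**Step 2: the ranks.** The objective in (4) for a parent is the sum of the objectives for its children. The parent is born later, so its maximum is taken over a smaller space. Therefore

$$\Gamma_J\preceq\bigoplus_{J'\text{ child of }J}\Gamma_{J'}.$$

It follows that $\Gamma_J-\delta I$ is negative definite on the direct sum of the children's subspaces. Thus $N_J$ exists.

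Let $E$ be the span of the eigenvectors of $\Gamma_J$ with eigenvalue below $\delta$. Suppose $\dim N_J<\dim E$. Then some nonzero $x\in E$ is orthogonal to $N_J$ with respect to the form $\Gamma_J-\delta I$. The form is negative at $x$, so $x\notin N_J$, and the form is negative definite on $N_J+\mathbb Rx$. This contradicts maximality.

Hence $r_J$ is at most the number of eigenvalues of $\Gamma_J$ that are at least $\delta$. This number is at most $\operatorname{tr}\Gamma_J/\delta$, and (8) gives the bound on $\rho$.

**Step 3: the error.** Let $J$ be a node born at $t$, and let $R_J$ project onto the outputs during its lifetime. By (T1),

$$\|G-\hat G\|_F^2=\sum_J\|R_JG_J(I-P_J)\|_F^2.$$

Put $W=\Pi_t\Sigma_J\Pi_t+\lambda m_JI$ and $X=W^{-1}\Pi_tG_J(I-P_J)$. Then

$$X^\top WX=(I-P_J)\Gamma_J(I-P_J)\preceq\delta I.$$

In particular, $\|\Sigma_J^{1/2}X\|_{\rm op}^2\le\delta$ and $\lambda m_J\|X\|_F^2\le\operatorname{tr}\Gamma_J$. Since $R_JG_J(I-P_J)=R_J\Sigma_JX+\lambda m_JR_JX$,

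$$\|R_JG_J(I-P_J)\|_F^2\le2\delta\operatorname{tr}(R_J\Sigma_J)+2\lambda m_J\operatorname{tr}\Gamma_J.$$

By (T1), $\sum_J\operatorname{tr}(R_J\Sigma_J)=V$. Together with (8), the total is at most $2\delta V+90\lambda\Psi/\delta=92\,\delta V$. ∎

### A.4 Proof of Proposition 5

**Step 1: the error.** The rounding error $\xi_J=e_J-L_Je$ has mean zero given all values and all earlier roundings. The choice of grid gives $\xi_J^\top D_J\xi_J\le\delta\lambda m_Jr_J$.

Let $e^{(t)}$ collect the errors of the nodes born at $t$. It is a fixed linear function of the corresponding $\xi_J$. The vectors $e^{(t)}$ are therefore uncorrelated with one another and with all square-integrable functions of the values. By (6),

$$\sum_t\mathbb E|\Pi_tZe^{(t)}|^2\le\delta\lambda\rho. \tag{9}$$

Let $x^{(t)}$ concatenate the vectors stored after step $t$. It differs from $(x^{(t-1)},v_t)$ by $e^{(t)}$ plus elements of the subspaces $N_J$ of the new nodes. By (5) and induction,

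$$\Pi_tZ\big(x^{(t)}-v_{\le t}\big)=\sum_{u\le t}\Pi_tZe^{(u)}. \tag{10}$$

Thus the error across all rows of $Z$, each evaluated at its own time, is $\sum_t\Pi_tZe^{(t)}$. Its mean square is bounded by (9).

On the original outputs, Proposition 4 now gives

$$\mathbb E|\hat o-Gv|^2\le\|G-\hat G\|_F^2+\delta\lambda\rho\le137\,\delta V.$$

On the auxiliary outputs, we obtain $\sum_Jm_J\mathbb E|x_J-P_Jv_J|^2\le\delta\rho$. These errors are uncorrelated with the values, so

$$\sum_Jm_J\mathbb E|x_J|^2\le2\rho. \tag{11}$$

**Step 2: the grid sizes.** Let $Z_s$ be the block columns of $Z$, and put $K_s=Z_sZ_s^\top$. Since $\|\hat G\|_F^2\le\|G\|_F^2\le V$,

$$\sum_s\operatorname{tr}K_s\le V+\lambda\rho\le46V.$$

For disjoint sets of times $I,I'$ and for $\eta>0$, define

$$g_t(I\mid I';\eta)=\ln\det\big(\mathrm{Id}+Z_I^\top\Pi_t(\eta\,\mathrm{Id}+\Pi_tK_{I'}\Pi_t)^{-1}\Pi_tZ_I\big).$$

By the variational formula used in (4), this quantity is nonincreasing in $t$, $I'$ and $\eta$. It also equals

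$$\ln\det(\eta\,\mathrm{Id}+\Pi_tK_{I\cup I'}\Pi_t)-\ln\det(\eta\,\mathrm{Id}+\Pi_tK_{I'}\Pi_t).$$

It is therefore nondecreasing in $I$, and it obeys the chain rule

$$g_t(I_1\cup I_2\mid I';\eta)=g_t(I_1\mid I_2\cup I';\eta)+g_t(I_2\mid I';\eta).$$

For every $t$ and $j\ge0$, put

$$h(t,j)=g_t\big(I(t,j)\mid(t-2^j,t];\lambda2^j\big).$$

Let $J=(t,j)$ be a node, and put $\phi_J=\sum_i\ln\nu_{J,i}$. The matrix $D_J$ is obtained from $Q_t$ by setting the older errors to zero and minimizing over the younger ones. Using (5), we find that on $N_J^\perp$,

$$D_J=\lambda m_JI+Z_J^\top\Pi_t\Big(I+\sum_{J'}\frac{\Pi_tK_{J'}\Pi_t}{\lambda m_{J'}}\Big)^{-1}\Pi_tZ_J.$$

The sum runs over the nodes $J'=(t,i)$ with $i<j$. Since $m_{J'}\le m_J$, property (T3) gives $\phi_J\le h(t,j)$ for $j\ge0$. For $j=-1$, we have $\phi_J\le\operatorname{tr}K_t/\lambda$.

Next let $j\ge1$, $m=2^j$ and $t'\in(t-m/2,t]$. Then

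$$J\subseteq I(t',j)\cup I(t',j-1),\qquad (t'-m/2,t']\subseteq(t-m,t].$$

Monotonicity and the chain rule give $h(t,j)\le h(t',j)+h(t',j-1)$. Average this inequality over the $m/2$ choices of $t'$. These choices are disjoint for different nodes of level $j$, so

$$\sum_Jm_J\phi_J\le\frac{46V}\lambda+4\sum_t\sum_{j\ge0}h(t,j). \tag{12}$$

Now use the notation of Lemma 7 with $\eta=\lambda$. We have

$$h(t,j)=\ln\det\big(I+(I+Y_{t,j})^{-1}O_{t,j}\big).$$

The matrix $(I+Y_{t,j})^{-1}O_{t,j}$ has $\operatorname{rank}O_{t,j}$ nonzero eigenvalues. In decreasing order, its eigenvalues are bounded by the corresponding $\gamma_i$. For every $\gamma>0$,

$$\ln(1+\gamma)\le2\ln\frac{1+\gamma}{2\sqrt\gamma}+\ln4.$$

Hence $h(t,j)\le2\Lambda_{t,j}+(\ln4)\operatorname{rank}O_{t,j}$.

By (5), $\operatorname{rank}O_{t,j}$ is at most the sum of $r_J$ over the living nodes that meet $I(t,j)$. By (T2), these ranks sum to at most $4\rho$ over all $t$ and $j$. Lemma 7, inequality (12) and $\rho\le45V/\lambda$ now give

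$$\sum_Jm_J\phi_J\le CV/\lambda. \tag{13}$$

**Step 3: the code length.** The integer stored for coordinate $i$ of node $J$ is $z=x_{J,i}\sqrt{\nu_{J,i}/\delta}$. Since $\nu_{J,i}/\delta\ge1$,

$$\ln(1+z^2)\le\ln\nu_{J,i}+\ln(1/\delta)+x_{J,i}^2.$$

Each node is stored for at most $2m_J$ steps. By (11) and (13),

$$\sum_tb_t\le C\sum_Jm_J\big(r_J\ln(1/\delta)+\phi_J+\mathbb E|x_J|^2\big)\le C\ln(1/\delta)\,\frac V\lambda.$$

Finally, $V/\lambda=\Psi/\delta^2$. ∎

### A.5 Proofs of Theorems 3 and 1

If $\Psi=0$, then every $\ell_{s,s}$ vanishes. This forces $G=0$, and the empty cache suffices. Assume $\Psi>0$.

**Time-averaged memory.** Since $V\ge\|G\|_F^2$, we have $\|A-G\|_F^2\le\operatorname{err}\le D\mathcal E$. Since $D\le1$, we also have

$$V\le2\langle A,G\rangle\le2\sqrt{\mathcal EV},$$

so $V\le4\mathcal E$. Take $\delta=\varepsilon^2/600$. Proposition 5 gives $\mathbb E|\hat o-Gv|^2\le\varepsilon^2\mathcal E$ and $\sum_tb_t\le C_\varepsilon\Psi$. By the triangle inequality, the NMSE is at most $(\sqrt D+\varepsilon)^2$.

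**Weighted memory.** Let $w_1,\dots,w_n$ be positive integers. Replace step $t$ by a run of $w_t$ steps. Place $v_t$ at the first step of the run and $o_t$ at the last, and leave all other values and outputs empty.

The plan keeps its error, and its load equals $\Psi_t$ throughout run $t$. Our bounds do not depend on the number of steps. The stretched problem therefore has a cache whose total expected length is at most $C_\varepsilon\sum_tw_t\Psi_t$.

In each run, select a step with the least expected length. Define a cache for the original problem that performs all operations between consecutive selected steps. At the selected step of run $t$, it outputs the row of $Z$ belonging to $o_t$, applied to the stored vector.

By (10), this only omits some uncorrelated error terms, so the NMSE does not increase. The resulting cache satisfies

$$\sum_tw_tb_t\le C_\varepsilon\sum_tw_t\Psi_t. \tag{14}$$

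**Memory at every step.** Consider the length vectors $b\in\mathbb R_{\ge0}^n$ of all caches with the required NMSE. Let $\mathcal K$ be the closure of the sum of their convex hull and $\mathbb R^n_{\ge0}$.

Suppose $(C_\varepsilon\Psi_t)_t\notin\mathcal K$. Separation gives a vector $w\ge0$ with

$$\inf_b\sum_tw_tb_t>C_\varepsilon\sum_tw_t\Psi_t.$$

Increase $w$ slightly to a positive rational vector. The strict inequality persists because $b\ge0$. Clearing denominators then contradicts (14).

Thus $(C_\varepsilon\Psi_t)_t\in\mathcal K$, and some finite convex combination of caches has $\mathbb Eb_t\le C_\varepsilon\Psi_t+1$ for every $t$. This proves Theorem 3. Applying it to the plan of Theorem 2 proves Theorem 1. ∎

### A.6 Proof of Theorem 6

**Lemma 8.** *Split the steps into $L$ consecutive nonempty blocks. Let $Y=\sum_sR_sv_s$, where $\sum_{s\in b}R_sR_s^\top\preceq I$ for every block $b$. If a model has $B_t\le B$ for all $t$, then every integer $M\ge0$ satisfies*

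$$\mathbb E\big|\mathbb E[Y\mid S_n,\omega]\big|^2\,\ln\frac{M+3}4\le2B(L+M).$$

*Proof.* Keep the model's states, and let its only output be $\hat Y=\mathbb E[Y\mid S_n,\omega]$ at time $n$. Take the plan of Theorem 2 for the target $Y$. Define

$$p_b=\sum_{s\in b}\big(2\langle R_s,G_s\rangle-\operatorname{tr}\Sigma_s\big),\qquad T_i=\sum_{b\le i}p_b,$$

with $p_b=0$ for $b>L$. The error bound of Theorem 2 gives $T_L\ge\mathbb E|\hat Y|^2$.

Put $\alpha_0=\frac12$ and $\alpha_{l+1}=\alpha_l-\alpha_l^2$. Then $\alpha_l\le1/(l+2)$ and $\sum_{l'\ge l}\alpha_{l'}^2=\alpha_l$.

Fix $i\ge1$, and let $t$ be the last step of block $\min(i,L)$. For $s$ in block $b$, use $X=\alpha_{i-b}R_s$ in (3). The quadratic terms from block $b$ sum to at most $\alpha_{i-b}^2$ times the total trace of $\Sigma$ over blocks $b,\dots,\min(i,L)$. Collecting terms and summing by parts gives

$$2B\ge\sum_{b\le i}\alpha_{i-b}p_b=\alpha_0T_i-\sum_{b<i}\alpha_{i-b-1}^2T_b.$$

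The positive parts therefore satisfy

$$\alpha_0T_i^+\le2B+\sum_{b<i}\alpha_{i-b-1}^2T_b^+.$$

Summing over $i\le L+M$ yields

$$\sum_{b\le L+M}\alpha_{L+M-b}T_b^+\le2B(L+M).$$

Keep only the terms with $b\ge L$, for which $T_b=T_L$. Since $-\ln(1-x)\le x+x^2$ on $[0,\frac12]$,

$$\sum_{l\le M}\alpha_l\ge\ln\frac{\alpha_0}{\alpha_{M+1}}-\frac12\ge\ln\frac{M+3}4.$$

This proves the lemma. ∎

**Lower bound.** Write $k=k_1$. For each order, let $\hat v=\mathbb E[v\mid S_n,\omega]$, and define an $n\times n$ matrix by $\Gamma_{ss'}=\mathbb E\langle\hat v_s,\hat v_{s'}\rangle/d_v$. Then $0\preceq\Gamma\preceq I$. With the expectation now taken over the order,

$$1-D\le\mathbb E\operatorname{tr}(a^\top a\,\Gamma).$$

Put $\theta=\max\{\mu_{\lceil k\rceil},\varepsilon/k\}$ and $R=\min\{a^\top a/\theta,1\}^{1/2}$, where scalar functions act on eigenvalues. By the definition of $k$,

$$\operatorname{tr}(a^\top a-\theta I)_++\theta k=\int_0^k\max\{\mu_{\lceil x\rceil},\theta\}\,dx\le1-D-\varepsilon.$$

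Since $a^\top a=(a^\top a-\theta I)_++\theta R^2$ and $\Gamma\preceq I$, we conclude that

$$\theta\,\mathbb E\operatorname{tr}(R\Gamma R)\ge\theta k+\varepsilon. \tag{15}$$

The Donsker–Varadhan inequality with test vector $\hat v$ gives $d_v\operatorname{tr}\Gamma\le2B$. As $R^2\preceq I$, inequality (15) gives $B\ge d_vk/2$. This proves the first term of the maximum.

For the second term, we may assume that the logarithm is positive. Put

$$L=\left\lfloor\frac{\varepsilon^4n}{\kappa\lceil k\rceil}\right\rfloor.$$

Since $\kappa\ge1$, we have $1\le L\le\varepsilon n$. Split the steps into $L$ nearly equal consecutive blocks. Block $b$ contains a fraction $\pi_b\le(1+\varepsilon)/L$ of the tokens.

Because $R^2\preceq a^\top a/\theta$, the columns $r_s$ of $R$ satisfy $|r_s|^2\le\kappa k/(\varepsilon n)$ and $\sum_s|r_s|^2\le1/\theta$. Let $F_b=\sum_{s\in b}r_sr_s^\top$, whose mean is $\pi_bR^2$. Membership indicators are negatively correlated, and the matrices $r_sr_s^\top$ have nonnegative inner products. Hence

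$$\mathbb E\|F_b-\pi_bR^2\|_F^2\le\pi_b\sum_s|r_s|^4\le\frac{\pi_b\,\kappa k}{\varepsilon n\theta}.$$

Form $\tilde R$ by clipping the squared singular values of each column block of $R$ at $u=(1+2\varepsilon)/L$. We have $uI\succeq\pi_bR^2+(\varepsilon/L)I$. Using $(x-c)_+\le x^2/(4c)$ with $c=\varepsilon/L$ gives

$$\theta\,\mathbb E\|R-\tilde R\|_F^2\le\theta\sum_b\mathbb E\operatorname{tr}(F_b-uI)_+\le\frac{L\kappa k}{4\varepsilon^2n}\le\frac{\varepsilon^2}4.$$

Consider the seminorm $X\mapsto(\theta\,\mathbb E\operatorname{tr}X\Gamma X^\top)^{1/2}$. Its value is at most $1$ at $R$ and at most $\varepsilon/2$ at $R-\tilde R$. Replacing $R$ by $\tilde R$ therefore lowers its square by at most $\varepsilon$. By (15),

$$\mathbb E\operatorname{tr}(\tilde R\Gamma\tilde R^\top)\ge k.$$

In each order, apply Lemma 8 to $u^{-1/2}\tilde R\otimes I_{d_v}$ with $M=\lfloor\varepsilon L\rfloor$. Averaging over orders gives

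$$d_vk\ln\frac{M+3}4\le2B(1+2\varepsilon)(1+\varepsilon).$$

We have $M+3\ge\varepsilon(L+1)\ge\varepsilon^5n/(\kappa\lceil k\rceil)$ and $(1-3\varepsilon)(1+2\varepsilon)(1+\varepsilon)\le1$. The lower bound follows.

**Upper bound.** Put $q=\lceil d_vk_2\rceil$ and $c=\lceil k_2\rceil\le n$. Let the columns of $U$ be the top $q$ right singular vectors of $a\otimes I_{d_v}$. Projecting onto them has NMSE at most $D-\varepsilon$.

Round each arriving value with step $\sqrt\varepsilon$ and place it in a buffer. After every $c$ tokens, and at time $n$, add the buffer's contribution to a running estimate of $U^\top v$. Round this estimate with step $h=\sqrt{\varepsilon c/n}$, and empty the buffer.

The rounding errors are uncorrelated with one another and with the values. There are at most $2n/c$ merges. The final estimate therefore has error covariance at most

$$\Big(\frac\varepsilon4+\frac{2n}c\cdot\frac{h^2}4\Big)I\preceq\varepsilon I.$$

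Reading it through $(a\otimes I_{d_v})U$ gives NMSE at most $D$.

Between steps, the state holds $q$ integers with second moment at most $2n/(\varepsilon c)$. It also holds fewer than $q$ buffered integers with second moment at most $2/\varepsilon$. An integer random variable with second moment at most $x\ge1$ has entropy at most $\frac12\ln(Cx)$. The state entropy is thus at most $\frac q2\ln\frac{Cn}{\varepsilon^2c}$. ∎
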